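# What a Majority of Lassos Can Detect: A Sharp Design Condition and a Phase Transition at $p=n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ machines each fit the Lasso to $n$ observations of $p$ covariates, and a sign is accepted when more than half of the machines report it. Liu, Tu, Mao and Chen showed that this vote can find signals of the optimal order $\sqrt{\log p/(mn)}$, assuming $p=o(\sqrt{n/\log n})$ and diagonal dominance of the precision matrix. We determine the limits of the vote for Gaussian data. For $p\le(1-c)n$, we find the design condition that is necessary and sufficient, apart from its boundary case. It is incomparable with the irrepresentable condition, and it holds automatically when all signals are weak. For isotropic designs, we find the minimal detectable signal, with its exact constant, for every ratio $p/n$. It decays as $m^{-1/2}$ when $p/n$ stays below one and as $m^{-1/4}$ when $p=n$. When $p/n$ stays above one, it does not decay with $m$.

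## 1 Introduction

Voting is an attractive way to select variables from distributed data, since it needs one round of short messages and is easy to privatize. Liu, Tu, Mao and Chen (2022), henceforth LTMC, observed that a vote among lightly penalized Lassos can find signals that no single machine can see. Each local fit makes many false discoveries, but these are split between the two signs, so neither sign wins.

We study their procedure in the Gaussian linear model. Each of $m$ machines holds $n$ independent observations from
$$Y=X^{\rm T}\theta+z,\qquad X\sim\mathcal N(0,\Sigma),\quad z\sim\mathcal N(0,1),\quad z\perp X,$$
and $N=mn$. For a common deterministic $\lambda>0$, a machine with data $(\mathbf X,\mathbf Y)$ computes
$$\hat\theta=\mathop{\rm argmin}_{u\in\mathbb R^p}\ \frac1{2n}|\mathbf Y-\mathbf Xu|_2^2+\lambda|u|_1$$
and sends the *ballot* ${\rm sgn}(\hat\theta)$. Let $N_l^+$ and $N_l^-$ count the positive and negative ballots for coordinate $l$. The Majority Vote is $\bar Q_l=\pm1$ if $N_l^\pm>m/2$, and $\bar Q_l=0$ otherwise.

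**Definition 1.** (Sign consistency) Let $\Theta(s,\beta)$ be the set of vectors with at most $s$ nonzero entries, each of magnitude at least $\beta$. The vote is sign consistent if $\mathbb P(\bar Q={\rm sgn}(\theta))\to1$. It is sign consistent on $\Theta(s,\beta)$ if this holds uniformly over that set.

For a single Lasso, both the necessary design condition and the necessary signal strength are classical. We ask for their counterparts for the vote: *which designs and which signals can a majority of Lassos handle?*

There are two difficulties. First, the outcome depends on deviations of order $\sqrt{\log p/m}$ of a ballot probability from $1/2$, so a normal approximation with an $o(1)$ error is not enough. Second, the useful penalties can be far below the noise level, where a Lasso with $p\approx n$ nearly interpolates its data. We address both through an exact formula for the ballot probabilities. Our contributions are as follows.

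- We identify the design condition for the vote (Theorem 1). It involves only the precision entries that link a null coordinate to the support. Under it, the optimal rate holds for all $p\le(1-c)n$, with no sparsity assumption and no upper bound on $m$.
- We show that only strong signals can violate this condition. We also give a design on which the vote succeeds while the Lasso on the pooled data fails, and one on which the reverse happens.
- For $\Sigma=I$, we determine the minimal signal up to a factor $1+o(1)$, with a lower bound that covers every $\lambda$ (Theorem 2). The optimal order is attained exactly when $p/n$ stays below one.

### 1.1 Related Works

The closest result is Theorem 4 of LTMC. Writing $\Sigma^{-1}=(\omega_{lk})$, it assumes $\sum_{k\ne l}|\omega_{lk}|\le(1-\Delta)\omega_{ll}$ for every null $l$. Their Remark 1 obtains the optimal rate when $p=o(\sqrt{n/\log n})$ and $m=O(n)$. In that case their penalty is deterministic, as it is here. They allow sub-Gaussian data, which we do not, and they give no converse.

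Chen and Xie (2014) and Wang, Peng and Dunson (2014) vote on supports in regimes where each machine already selects well. The Bolasso of Bach (2009) and stability selection (Meinshausen and Bühlmann, 2010) showed that combining Lasso fits can bypass the irrepresentable condition of Zhao and Yu (2006). Their guarantees need signals that a single fit detects. Fonseca and Nadler (2023) vote with debiased Lassos and also propose summing signs, a rule that Chang et al. (2026) study for quantile regression.

Our tools have known sources. Leaving out one Gaussian column is used by Javanmard and Montanari (2018), Liu, Katsevich, Janson and Ramdas (2022), and Celentano, Montanari and Wei (2023). The function $F$ in Section 4 and the penalty calibration in the Appendix are zero-signal cases of formulas of Bayati and Montanari (2012) and Oymak, Thrampoulidis and Hassibi (2013). The use of Gordon's inequality for the Lasso goes back to Stojnic (2013). These works concern a single fit.

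### 1.2 Paper Organization and Notations

Section 2 gives the ballot formula. Section 3 treats the design condition, Section 4 treats the minimal signal, and Section 5 concludes. Proofs are in the Appendix.

Throughout, $n\to\infty$, $p\to\infty$ and $m/\log p\to\infty$. We write $S={\rm supp}(\theta)$ and $\Omega=\Sigma^{-1}$. The largest $\ell_1$ norm of a row of $\Omega$ is $\|\Omega\|_{L_\infty}$. The standard normal distribution function and density are $\Phi$ and $\phi$. We write $a\sim b$ if $a/b\to1$, and $a\gg b$ if $a/b\to\infty$. Positive constants $c,C$ may change between occurrences.

## 2 An Exact Formula for the Ballot

Fix a machine and a coordinate $l$, and put $\mu=n\lambda$. Let
$$\gamma=-(\omega_{lk}/\omega_{ll})_{k\ne l},\qquad \tau=\omega_{ll}^{-1/2},\qquad \sigma=(1+\theta_l^2\tau^2)^{1/2}.$$
Removing column $l$ leaves another Gaussian linear model,
$$\mathbf Y=\mathbf X_{-l}(\theta_{-l}+\theta_l\gamma)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\quad\varepsilon\perp\mathbf X_{-l}.\tag{1}$$
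Let $r$ be the residual of the Lasso of $\mathbf Y$ on $\mathbf X_{-l}$ with the same $\lambda$. Define
$$T=\frac{\mu}{|r|_2},\qquad G=\frac{\langle\varepsilon,r\rangle}{|r|_2},\qquad Z=\frac{\mathbf X_{-l}^{\rm T}r}{\mu}.$$
Thus $Z\in[-1,1]^{p-1}$ is the subgradient of the reduced fit.

**Proposition 1.** (Ballot formula) For all $n,p,\lambda,\Sigma,\theta$ and $a\in\{1,-1\}$,
$$\mathbb P\big({\rm sgn}(\hat\theta_l)=a\big)=\mathbb E\,\Phi\Big(a\theta_l\tau G-\frac{\sigma T}{\tau}\big(1-a\gamma^{\rm T}Z\big)\Big).\tag{2}$$
With the other coordinates of $\theta$ fixed, this probability is nondecreasing in $a\theta_l$.

Here $G$ is the gain applied to the signal, $T$ is the threshold, and $\gamma^{\rm T}Z$ is a tilt caused by correlation. The design condition comes from the mean of the tilt. The phase transition comes from a trade-off between $G$ and $T$.

## 3 The Design Condition

### 3.1 Theory of Sign Consistency

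Define
$$V(\theta)=\max_{l\notin S}\frac{\big|\sum_{k\in S}\omega_{lk}\psi_{lk}\big|}{\omega_{ll}},\qquad \psi_{lk}=2\Phi\bigg(\frac{\theta_k\sqrt{n-p}}{\sqrt{\omega_{kk}-\omega_{lk}^2/\omega_{ll}}}\bigg)-1 .$$
The number $\psi_{lk}$ is close to ${\rm sgn}(\theta_k)$ when one machine can detect $\theta_k$. It is close to zero when $\sqrt n|\theta_k|$ is small.

**Theorem 1.** (Sharp design condition) Fix $\rho,\Delta\in(0,1)$, and assume

(a) $p\le(1-\rho)n$, the eigenvalues of $\Sigma$ lie in $[\rho,\rho^{-1}]$, and $\|\Omega\|_{L_\infty}\le\rho^{-1}$.

There is $C=C(\rho,\Delta)$ such that the following holds whenever $\lambda\sqrt n\to0$.

1. If $V(\theta)\le1-\Delta$, $\lambda\ge C\sqrt{\log p/N}$ and $\min_{l\in S}|\theta_l|\ge C\lambda$, then the vote is sign consistent.
2. If $V(\theta)\ge1+\Delta$, then $\limsup\mathbb P(\bar Q={\rm sgn}(\theta))\le1/2$.

For a statement that is uniform in $\theta$ and covers every penalty, let
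$$V_s=\max_l\ \max_{|S|\le s,\ l\notin S}\ \sum_{k\in S}|\omega_{lk}|/\omega_{ll}.$$

**Corollary 1.** Assume (a). There are constants $c,C$ such that the following holds, with a suitable $\lambda\asymp\sqrt{\log p/N}$ in parts 1 and 2.

1. With no further condition on $\Sigma$, the vote is sign consistent if all nonzero $|\theta_l|$ lie in $[C\sqrt{\log p/N},\,c/\sqrt n]$.
2. If $V_s\le1-\Delta$, it is sign consistent on $\Theta(s,C\sqrt{\log p/N})$.
3. If $V_s\ge1+\Delta$ and $\beta=o(n^{-1/2})$, no sequence of penalties makes it sign consistent on $\Theta(s,\beta)$.

Thus the diagonal of $\Omega$ has to dominate only the $s$ largest off-diagonal entries of each row, while LTMC require it to dominate all of them. If this weaker dominance fails by a fixed margin, the vote cannot uniformly get below the noise level $n^{-1/2}$ of one machine.

### 3.2 Comparison with the Irrepresentable Condition

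The irrepresentable condition requires that $\Sigma_{S^cS}\Sigma_{SS}^{-1}{\rm sgn}(\theta_S)$ have sup-norm below one. By block inversion, this condition and our condition for strong signals read, respectively,
$$\big|\Omega_{S^cS^c}^{-1}\Omega_{S^cS}\,{\rm sgn}(\theta_S)\big|_\infty<1,\qquad \big|{\rm diag}(\Omega_{S^cS^c})^{-1}\Omega_{S^cS}\,{\rm sgn}(\theta_S)\big|_\infty<1 .$$
Voting therefore replaces the null block by its diagonal. Neither condition implies the other. In both examples below, the remaining covariates are independent standard normals.

**The vote succeeds and the pooled Lasso fails.** Let the leading $4\times4$ block of $\Omega$ have unit diagonal, $\omega_{12}=\omega_{21}=0.4$, and all other entries $-0.4$. This block is positive definite. Take $S=\{1,2\}$ with positive signs. Then $V_2=0.8$, while the dominance ratio of LTMC is $1.2$ and the irrepresentable quantity is $4/3$. The Lasso on all $N$ observations is therefore inconsistent for every penalty (Wainwright, 2009, Theorem 2). Splitting the same data and voting attains the optimal rate.

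**The pooled Lasso succeeds and the vote fails.** Let $\Sigma$ have unit diagonal with $(\Sigma_{12},\Sigma_{13},\Sigma_{23})=(0.75,0.6,0.1)$, and take $\theta=e_1$. The irrepresentable quantity is $0.75$, but $|\omega_{31}|/\omega_{33}=1.2$. The vote fails whenever $\lambda\sqrt n\to0$.

## 4 The Minimal Signal

### 4.1 Theory of the Phase Transition

Let $\Sigma=I$, so that the tilt vanishes. For $g\sim\mathcal N(0,1)$, define
$$F(t)=n-p\,\mathbb E(|g|-t)_+^2,\qquad \eta_k=\sqrt{\frac{\pi\log k}{m}},\qquad \beta^*=\min_{t\ge\eta_p,\ F(t)>0}\ \frac{t+\eta_s}{\sqrt{F(t)}}.\tag{3}$$

**Theorem 2.** (Sharp minimal signal) Let $\Sigma=I$, fix $\alpha\in(0,1)$, and assume

(b) $1\le s\le p$, $s\log(e+p/n)=o(n)$, and $m\le n^{\gamma_0}$ for a constant $\gamma_0$;

(c) $|n-p|+n\sqrt{\log p/m}\gg\sqrt{n\log n}$.

Then the following holds.

1. If $\beta\ge(1+\alpha)\beta^*$, some sequence of penalties makes the vote sign consistent on $\Theta(s,\beta)$.
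2. If $\beta\le(1-\alpha)\beta^*$, then for every sequence of penalties, $\inf_{\theta\in\Theta(s,\beta)}\mathbb P(\bar Q={\rm sgn}(\theta))\to0$.

Assumption (c) holds if $p/n$ stays away from one. It also holds for every $p$ if $m=o(n)$. The proof gives the penalty in part 1 explicitly.

To read (3), note that a threshold $t$ comes with a gain of at most about $\sqrt{F(t)}$. Rejecting all nulls requires $t\ge\eta_p$, and electing all signals requires a further margin $\eta_s$. When $p\ge n$, lowering the threshold destroys the gain.

**Corollary 2.** Under (b) and (c), the minimal signal has the following asymptotic form. In the third row, $t_0$ solves $2\delta\,\Phi(-t_0)=1$.

| Dimension | Asymptotic value of $\beta^*$ |
|---|---|
| $p/n\to\delta<1$ | $\dfrac{\sqrt{\pi\log p}+\sqrt{\pi\log s}}{\sqrt{m(n-p)}}$ |
| $p=n$ | $\dfrac1{\sqrt n}\Big(1+\sqrt{\dfrac{\log s}{\log p}}\Big)\Big(\dfrac{\pi^2\log p}{8m}\Big)^{1/4}$ |
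| $p/n\to\delta\in(1,\infty)$ | $\dfrac1{\sqrt n}\Big(\dfrac{t_0}{2\delta\phi(t_0)-t_0}\Big)^{1/2}$ |
| $p/n\to\infty$ | $\sqrt{\dfrac{2\log(p/n)}n}$ |

For example, $p=2n$ gives $\beta^*\approx1.06/\sqrt n$, which does not depend on $m$. Moreover, $\beta^*=O(\sqrt{\log p/N})$ if and only if $\limsup p/n<1$.

**Remark 1.** A cruder barrier holds for every $\Sigma$ and every common ballot rule with at most $k<p$ nonzero entries. At $\theta=0$, some sign $a$ of some coordinate $l$ is reported with probability at most $k/(2p)$. Success with probability above $1/2$ at $\theta=a\beta e_l$ requires this probability to rise above $1/2$. The data processing inequality for relative entropy then gives
$$n\beta^2\Sigma_{ll}\ge-\log\{1-(1-k/p)^2\}.$$
This applies with $k=n$ to any Lasso with $p>n$. It also applies to the data-driven penalty of LTMC, with $k$ equal to their cap on the model size.

### 4.2 Signed Counting and Privacy

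The transition at $p=n$ is caused by counting a zero ballot against both signs. Summing the signs, as Fonseca and Nadler do for debiased estimates, removes it in the isotropic case.

**Proposition 2.** Let $\Sigma=I$ and $p=O(n)$, and assume (b) and (c). Output ${\rm sgn}(N_l^+-N_l^-)$ if $|N_l^+-N_l^-|>2\sqrt{m\log p}$, and zero otherwise. For suitable $\lambda$ and $C$, this rule is sign consistent on $\Theta(s,C\sqrt{\log p/N})$.

**Remark 2.** The proofs of part 1 of Theorems 1 and 2 show that, with probability tending to one, every count $N_l^\pm$ is at distance at least $c\sqrt{m\log p}$ from $m/2$. Consider the $(\epsilon_0,\delta_0)$-private mechanism DPVote of LTMC, with $\tilde s\ge|S|$ selections. By their Theorem 2, it returns $\bar Q$ with probability tending to one once these distances exceed $C\sqrt{\tilde s\log(2/\delta_0)}\log p/\epsilon_0$. Both positive results therefore hold for DPVote, at the same signal levels, when $m\gg\tilde s\log(2/\delta_0)\log p/\epsilon_0^2$.

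## 5 Conclusion

A majority of Lassos has its own design condition and its own detection threshold, and both differ from those of a single Lasso. Our lower bounds concern this procedure and are not minimax bounds over all distributed methods. Two questions remain open.

- **Correlated designs with $p\ge n$.** Formula (2) and Remark 1 still apply, but we have not determined the sharp design condition or signal level.
- **Non-Gaussian data.** Formula (2) uses Gaussianity. A universality result would need errors of order $o(\sqrt{\log p/m})$ in the ballot probabilities.

## 6 Appendix

### 6.1 Proof of Results in Section 2

*Proof of Proposition 1.* For a continuous design, all Lasso solutions are almost surely unique (Tibshirani, 2013). By duality,
$$\min_u\Big\{\tfrac12|y-\mathbf X_{-l}u|_2^2+\mu|u|_1\Big\}=\max_{v\in K}\Big\{\langle y,v\rangle-\tfrac12|v|_2^2\Big\},\qquad K=\{v:|\mathbf X_{-l}^{\rm T}v|_\infty\le\mu\}.$$
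This convex function of $y$ has gradient $\Pi_K(y)$, the projection onto $K$, and $r=\Pi_K(\mathbf Y)$. Since $0$ is interior to $K$, we have $0<|r|_2\le|\mathbf Y|_2$ almost surely.

After the other coordinates are minimized out, $\hat\theta_l$ minimizes $\mu|\cdot|$ plus a convex function whose derivative at zero is $-\mathbf X_l^{\rm T}r$. Hence
$${\rm sgn}(\hat\theta_l)=a\iff a\mathbf X_l^{\rm T}r>\mu.\tag{4}$$
Increasing $\theta_l$ moves $\mathbf Y$ in the direction $\mathbf X_l$, and $\Pi_K$ is a monotone map. This proves the monotonicity claim.

Write $\mathbf X_l=\mathbf X_{-l}\gamma+\tau\xi$, with $\xi$ standard normal and independent of $\mathbf X_{-l}$. The vectors $\varepsilon=(\theta_l\tau\xi+\mathbf z)/\sigma$ and $\xi'=(\xi-\theta_l\tau\mathbf z)/\sigma$ are independent standard normals, and $\xi=(\theta_l\tau\varepsilon+\xi')/\sigma$. With $u=r/|r|_2$,
$$\mathbf X_l^{\rm T}u=T\gamma^{\rm T}Z+\frac\tau\sigma\big(\theta_l\tau G+\langle\xi',u\rangle\big).$$
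Given $(\mathbf X_{-l},\varepsilon)$, the quantities $T,G,Z,u$ are fixed and $\langle\xi',u\rangle\sim\mathcal N(0,1)$. Now (4) gives (2). ∎

### 6.2 Proof of Results in Section 3

*Proof of Theorem 1.* Put $t=\mu/\sqrt{n-p}\asymp\lambda\sqrt n\to0$. Each limit below holds along arbitrary sequences of admissible models and coordinates, and is therefore uniform.

**Gain and threshold.** Let $P$ project onto the orthogonal complement of the columns of $\mathbf X_{-l}$. Then
$$r=\sigma P\varepsilon+\mu\mathbf X_{-l}(\mathbf X_{-l}^{\rm T}\mathbf X_{-l})^{-1}Z,$$
and the two terms are orthogonal. By (a), the smallest singular value of $\mathbf X_{-l}$ is at least $c\sqrt n$ with probability tending to one. Since $|Z|_2\le\sqrt p$, the second term has norm $O_{\mathbb P}(\mu)=o_{\mathbb P}(\sqrt n)$. Also $|P\varepsilon|_2^2$ is $\chi^2_{n-p+1}$. Hence, for any $\theta$,
$$G/\sqrt{n-p}\to1,\qquad \sigma T/t\to1\tag{5}$$
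in probability. The bounds $|G|\le|\varepsilon|_2$ and $\sigma T\le\mu/|P\varepsilon|_2$ show that both ratios are bounded in $L^2$. So (5) also holds in $L^1$.

**Mean tilt.** We have $|\gamma^{\rm T}Z|\le|\gamma|_1\le\rho^{-2}$. Moreover, $\sup_x|\Phi(xy)-\Phi(x)|\to0$ as $y\to1$. Thus (2) and (5) give, for any $\theta$,
$$\mathbb P\big({\rm sgn}(\hat\theta_l)=a\big)=\Phi\big(a\theta_l\sqrt{(n-p)/\omega_{ll}}\big)+o(1).\tag{6}$$
In particular, $\mathbb P(\hat\theta_l=0)\to0$.

Now suppose that $\sqrt n\,\theta_l\to0$. The reduced model (1), divided by $\sigma$, has precision matrix $(\omega_{jk}-\omega_{jl}\omega_{lk}/\omega_{ll})_{j,k\ne l}$. It satisfies (a) with a smaller constant $\rho$, so (6) applies to its coordinate $k$. The entry $Z_k$ equals the sign of the fitted coefficient whenever that coefficient is nonzero. Since $\sqrt n\,\theta_l\gamma_k\to0$ and $\sigma\to1$, we obtain $\max_k|\mathbb EZ_k-\psi_{lk}|\to0$. As $\psi_{lk}=0$ for $k\notin S$,
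$$\mathbb E\gamma^{\rm T}Z=-v_l+o(1),\qquad v_l=\sum_{k\in S\setminus\{l\}}\omega_{lk}\psi_{lk}/\omega_{ll}.$$

**Expansion.** Let $h=t+\sqrt n|\theta_l|\to0$. The argument of $\Phi$ in (2) has second moment $O(h^2)$, and $\Phi(x)=\frac12+x/\sqrt{2\pi}+O(x^2)$. Therefore
$$\mathbb P\big({\rm sgn}(\hat\theta_l)=a\big)=\frac12+\frac1{\sqrt{2\pi}}\Big\{a\theta_l\tau\sqrt{n-p}-\frac t\tau(1+av_l)\Big\}+o(h).\tag{7}$$

For part 1, (7) shows that each nonzero sign of a null coordinate has probability at most $\frac12-c\lambda\sqrt n$, with $c=c(\rho,\Delta)$. For a signal, monotonicity lets us assume $|\theta_l|=C\lambda$. Since $|v_l|\le\rho^{-2}$, the correct sign then has probability at least $\frac12+c\lambda\sqrt n$ if $C$ is large. By Hoeffding's inequality, all counts lie on the correct side of $m/2$, at distance at least $cm\lambda\sqrt n/2$, except with probability $2p\exp(-c^2N\lambda^2/2)$. This tends to zero for large $C$.

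For part 2, choose a null $l$ and a sign $a$ with $1+av_l\le-\Delta$. By (7), this sign has probability above $1/2$ for large $n$. It then wins the vote with probability at least $1/2-o(1)$. ∎

*Proof of Corollary 1.* Parts 1 and 2 follow from Theorem 1, because $V(\theta)\le\rho^{-5/2}\sqrt n|\theta|_\infty$ and $V(\theta)\le V_s$.

For part 3, pass to a subsequence on which either $\lambda\sqrt n\to0$ or $\lambda\sqrt n\ge c$. In the first case, take $l$ and $S$ attaining $V_s$, and set $\theta_k={\rm sgn}(\omega_{lk})$ on $S$. Then $V(\theta)\ge V_s-o(1)$, and Theorem 1 applies.

In the second case, we claim that $\mathbb P(\hat\theta_1=0)\ge c'$ at $\theta=0$. Take $l=1$. Given $\mathbf X$, the quantity $\mathbf X_1^{\rm T}\Pi_K(\mathbf Y)$ is odd and $|\mathbf X_1|_2$-Lipschitz in $\mathbf Y$. The Gaussian Poincaré inequality gives $\mathbb E(\mathbf X_1^{\rm T}r)^2\le n/\rho$. If $n\lambda^2\ge2/\rho$, the claim follows from (4).

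Otherwise, $\mu/|\mathbf Y|_2\le T\le\mu/|P\mathbf Y|_2$ places $T$ in a fixed compact subset of $(0,\infty)$ with probability tending to one. By (2), $\mathbb P(\hat\theta_1=0)$ is the expected normal measure of an interval of length $2T/\tau$ centered at $-T\gamma^{\rm T}Z/\tau$. The claim follows again.

By symmetry, $\mathbb P(\hat\theta_1>0)\le(1-c')/2$ at $\theta=0$. Moving to $\theta=\beta e_1$ changes the law of one machine's data by $o(1)$ in total variation, since the relative entropy is $n\beta^2\Sigma_{11}/2$. The vote therefore misses this signal with probability tending to one. ∎

### 6.3 Proof of Results in Section 4

Assume $\Sigma=I$, (b) and (c). Here "with high probability" means with probability $1-O(n^{-A})$, where $A=\gamma_0+1$, uniformly over $s$-sparse $\theta$. Note that $n^{-A}=o(\eta_p)$.

The function $F$ is increasing and concave. Gaussian integration by parts gives
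$$J(t):=F(t)-\tfrac t2F'(t)=n-2p\Phi(-t),\qquad F(t)=J(t)+pt\,\mathbb E(|g|-t)_+.\tag{8}$$
Let $t_0=\min\{t\ge0:J(t)\ge0\}$. Since $(F/t^2)'=-2J/t^3$, the ratio $F(t)/t^2$ increases on $(0,t_0)$ and decreases afterwards. Let $t_*$ attain the minimum in (3), and put $L=\sqrt{\log(e+p/n)}$.

**Lemma 1.**

1. $\max(t_0,\eta_p)\le t_*\le\sqrt n\,\beta^*\le CL$. In particular, $\beta^*\to0$.
2. If $t\ge t_0$, then $F(t)\ge cn\min(t,1)$. If also $t\ge\eta_p/4$, then $F(t)\gg\sqrt{n\log n}$.
3. If $\kappa>0$ and $t\ge(1+\kappa)t_0$, then $J(t)\ge\kappa F(t)/(1+2\kappa)$.

*Proof.* The objective in (3) decreases for $t<t_0$, and $F\le n$. This gives the first two inequalities of part 1. For the third, take $t=\sqrt{2\log(2+2p/n)}$. Then $F(t)\ge n/2$, because $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$.

For part 2, let $q=2p\Phi(-t)\le n$. The Mills ratio bound $\mathbb E(|g|-t\mid|g|>t)\ge c/(1+t)$ and (8) give $F(t)\ge n-q+cqt/(1+t)$, which proves the first claim. If $p\le n$, we also have $F(t)\ge n-p$. If $p>n$, then $t_0\ge\mathbb P(|g|\le t_0)=1-n/p$. So $t\ge\max(t_0,\eta_p/4)$ implies $F(t)\ge c\min\{n,|n-p|+n\eta_p\}$, and (c) applies.

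For part 3, use $\mathbb E(|g|-t)_+\le2\phi(t)$ to get
$$J(t)\ge J(t)-J\Big(\frac t{1+\kappa}\Big)\ge\frac{2p\phi(t)\,t\kappa}{1+\kappa}\ge\frac{\kappa}{1+\kappa}\{F(t)-J(t)\}.\qquad∎$$

We next bound the gain. Divide the reduced model (1) by $\sigma$, and write $W=\mathbf X_{-l}$ and $\vartheta=\theta_{-l}/\sigma$. For $t\ge0$, define
$$H(t)=\inf_h\big\{|\varepsilon-Wh|_2+t(|\vartheta+h|_1-|\vartheta|_1)\big\}.$$

We use Gordon's inequality in the following form (Thrampoulidis, Oymak and Hassibi, 2014, Theorem II.1(i)). Let $x$ and $y$ range over compact sets, let $\Psi$ be continuous, and let $\Gamma,\mathbf g,\mathbf g'$ have independent standard normal entries. For every real $z$,
$$\mathbb P\Big(\min_x\max_y\{y^{\rm T}\Gamma x+\Psi(x,y)\}<z\Big)\le2\,\mathbb P\Big(\min_x\max_y\{|x|_2\mathbf g^{\rm T}y+|y|_2\mathbf g'^{\rm T}x+\Psi(x,y)\}\le z\Big).$$
We call the min-max on the right the auxiliary value.

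**Lemma 2.** Let $R=C\sqrt{n\log n}$ with $C$ large.

1. With high probability, $\langle\varepsilon,u\rangle^2\le F(|W^{\rm T}u|_\infty)+R$ for all unit vectors $u$.
2. For deterministic $t,x\ge0$ with $x^2=F(t)-s(2t+t^2)-R$, we have $H(t)\ge x$ with high probability.

*Proof.* Let $D=n-F$ and $b=C_0\sqrt{\log n}$. For large $C_0$, a nonnegative 1-Lipschitz function of a standard normal vector lies within $b$ of its root mean square, except with probability $n^{-A-1}$.

For part 1, condition on $\varepsilon$ with $\big||\varepsilon|_2-\sqrt n\big|\le b$. Fix $t$ with $D(t)\le4n$, and suppose that $d:=\sqrt{D(t)}-20b\ge0$. Let $U$ be the set of unit vectors with $|\varepsilon|_2^2-\langle\varepsilon,u\rangle^2\le d^2$. Apply Gordon's inequality to
$$\min_{u\in U}\max_{|w|_2=1}\{u^{\rm T}Ww-t|w|_1\}.$$
Each $u\in U$ has a component of norm at most $d/|\varepsilon|_2$ orthogonal to $\varepsilon$. Choose $w$ proportional to $\mathbf g$ soft-thresholded at $t$. Except with probability $O(n^{-A-1})$, the auxiliary value is at least
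$$\Big\{\sum_k(|\mathbf g_k|-t)_+^2\Big\}^{1/2}-\frac{|\langle\mathbf g',\varepsilon\rangle|}{|\varepsilon|_2}-\frac{d\,|\mathbf g'|_2}{|\varepsilon|_2}\ \ge\ \big(\sqrt{D(t)}-1-b\big)-(1+b)-(d+6b)>1 .$$
So, except with probability $O(n^{-A-1})$, every $u\in U$ has $|W^{\rm T}u|_\infty>t$. Consequently, for all unit $u$,
$$|W^{\rm T}u|_\infty\le t\ \Longrightarrow\ \big(|\varepsilon|_2^2-\langle\varepsilon,u\rangle^2\big)^{1/2}\ge\sqrt{D(t)}-20b .$$
This implication is trivial when $d<0$.

Take a union bound over the values of $t$ with $D(t)\in\{1,\dots,\min(p,4n)\}$. No unit $u$ then has $D(|W^{\rm T}u|_\infty)\ge4n$, because $2\sqrt n-20b>|\varepsilon|_2$. For any unit $u$, round $D(|W^{\rm T}u|_\infty)$ down to an integer and square the last inequality. This gives
$$\langle\varepsilon,u\rangle^2\le|\varepsilon|_2^2-D(|W^{\rm T}u|_\infty)+1+80b\sqrt n,$$
which proves part 1.

For part 2, let $\partial$ be the subdifferential of $|\cdot|_1$ at $\vartheta$. Put $\nu(h)=\max_{\zeta\in\partial}\langle\zeta,h\rangle$, so that $\nu(h)\le|\vartheta+h|_1-|\vartheta|_1$. Apply Gordon's inequality with $\Gamma=[\varepsilon,-W]$ to
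$$\min_{h_0^2+|h|_2^2=1}\big\{|h_0\varepsilon-Wh|_2+t\nu(h)-xh_0\big\}.$$
The auxiliary value is at least $|\mathbf g|_2-\{(g_0-x)^2+{\rm dist}^2(-\mathbf g',t\partial)\}^{1/2}$, where $\mathbf g\in\mathbb R^n$ and $(g_0,\mathbf g')\in\mathbb R^p$ are standard normal.

A null coordinate contributes $\mathbb E(|g|-t)_+^2\ge1-2t$ to the expected squared distance, and a signal coordinate contributes $1+t^2$. The expression in braces thus has mean at most
$$1+x^2+D(t)+s(2t+t^2)=n+1-R.$$
With high probability, the auxiliary value is at least $\sqrt n-\sqrt{n+1-R}-2b>0$, and so the minimum is nonnegative. By homogeneity we may set $h_0=1$, which gives $H(t)\ge x$. ∎

The next lemma converts a penalty into a threshold. Define $\mu(t)=tJ(t)/\sqrt{F(t)}$.

**Lemma 3.** Fix $\kappa\in(0,1/4)$. Let $\theta_l\to0$, and let $t$ be deterministic with $\max(t_0,\eta_p/2)\le t=O(L)$. With high probability:

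1. $G^2\le F(T)+R$;
2. if $\mu\le\mu(t)$, then $T\le(1+\kappa)t$;
3. if $\mu\ge\mu(t)$, then $T\ge(1-\kappa)t$;
4. if $t\le T\le2t$, then $G\ge(1-o(1))\sqrt{F(t)}$.

*Proof.* Part 1 is Lemma 2 at $u=r/|r|_2$, since $W^{\rm T}u=TZ$.

The function $H$ is concave and $H(0)\ge0$. Let $\hat\vartheta$ be the reduced Lasso estimate divided by $\sigma$. Its optimality conditions show that $h=\hat\vartheta-\vartheta$ attains $H(T)$. Hence $H$ has a supporting line at $T$ whose intercept at zero is $|r|_2/\sigma=\mu/(\sigma T)$. Moreover,
$$G=|r|_2/\sigma+T\langle Z,\hat\vartheta-\vartheta\rangle\ge H(T).\tag{9}$$

Put $f=\sqrt F$. We claim that, for deterministic $t'$ with $\max(t_0,\eta_p/4)\le t'=O(L)$,
$$H(t')=(1+o(1))f(t')\quad\text{with high probability.}\tag{10}$$
By Lemma 1 and (b), $R+s(2t'+t'^2)=o(F(t'))$, so Lemma 2 gives the lower bound. For the upper bound, duality gives
$$H(t')\le\inf_h\{|\varepsilon-Wh|_2+t'|h|_1\}=\max\{\langle\varepsilon,v\rangle:|v|_2\le1,\ |W^{\rm T}v|_\infty\le t'\}.$$
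For feasible $v$ of norm $y\in(0,1]$, Lemma 2 gives $\langle\varepsilon,v\rangle^2\le y^2F(t'/y)+R\le F(t')+R$. The last step uses that $F(t)/t^2$ decreases beyond $t_0$. This proves (10).

Part 4 now follows from (9), since $H(T)\ge\min\{H(t),H(2t)\}$.

For parts 2 and 3, note that the tangent to the concave function $f$ at $t$ has intercept $i(t)=J(t)/f(t)$. This is nondecreasing in $t$, and $\mu(t)=t\,i(t)$. For any concave function, the intercept of a chord is at least that of a supporting line to its left, and at most that of a supporting line to its right.

Suppose that $T>(1+\kappa)t$. Compare the chords of $H$ and $f$ over $[t',(1+\kappa)t]$, where $t'=(1+\kappa/2)t$. By (10), their intercepts differ by $o(f(t'))$, which is $o(i(t'))$ by part 3 of Lemma 1. Therefore
$$\mu/(\sigma T)\ge(1-o(1))i(t')\ge(1-o(1))i(t).$$
This gives $\mu\ge(1+\kappa-o(1))\mu(t)$, which is incompatible with $0<\mu\le\mu(t)$. Part 2 follows.

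Suppose next that $T<(1-\kappa)t$. If $(1-\kappa/2)t\ge t_0$, the chords over $[(1-\kappa/2)t,t]$ give $\mu/(\sigma T)\le(1+o(1))i(t)$ in the same way. Since $\sigma\to1$, this forces $\mu<\mu(t)$.

If instead $(1-\kappa/2)t<t_0$, then $y:=T/t_0\le1-\kappa/2$, and (10) applies at $t_0$. By (9) and concavity, $G\ge yH(t_0)=(1-o(1))yf(t_0)$. Since $J(t_0)=0$, the tangent to $F$ at $t_0$ gives $F(T)\le(2y-1)F(t_0)$. Part 1 now yields $y^2\le2y-1+o(1)$, which contradicts $y\le1-\kappa/2$. Part 3 follows. ∎

The last lemma handles the dependence between coordinates of a ballot.

**Lemma 4.** Let $B^{(1)},\dots,B^{(m)}$ be independent copies of an exchangeable vector $B\in\{0,1\}^k$, where $k\to\infty$ and $\log k=o(m)$. Suppose that, for fixed $\kappa\in(0,1)$,
$$\mathbb EB_1\ge\frac12-(1-\kappa)\sqrt{\frac{\log k}{2m}},\qquad \mathbb EB_1B_2\le\frac14+o(1).$$
Then $\mathbb P\big(\max_l\sum_jB_l^{(j)}>m/2\big)\to1$.

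*Proof.* Let $\pi_j=k^{-1}\sum_lB_l^{(j)}$. The assumptions give $\mathbb E(\pi_j-\frac12)^2\to0$. Hence $v:=\sum_j\pi_j(1-\pi_j)=(1+o_{\mathbb P}(1))m/4$. Also $\sum_j\pi_j=m\mathbb EB_1+O_{\mathbb P}(\sqrt m)$. So, with probability tending to one,
$$m/2-\textstyle\sum_j\pi_j\le(1-\kappa/2)\sqrt{2v\log k}.$$

Condition on $(\pi_j)$. Each count is now a sum of independent Bernoulli variables with means $\pi_j$. Kolmogorov's lower bound (Stout, 1974, Theorem 5.2.2) states that such a sum exceeds its mean by $x\sqrt v$ with probability at least $e^{-(1+o(1))x^2/2}$, if $x\to\infty$ and $x=o(\sqrt v)$. Thus each count exceeds $m/2$ with conditional probability at least $k^{-1+\kappa/2}$.

Conditionally, the $B^{(j)}$ are indicators of independent uniform subsets of given sizes. The counts are therefore negatively associated, so the probability that all are at most $m/2$ is bounded by the product of the marginal probabilities (Joag-Dev and Proschan, 1983). This product is at most $\exp(-k^{\kappa/2})$. ∎

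*Proof of Theorem 2.* Formula (2) now reads $\mathbb P({\rm sgn}(\hat\theta_l)=a)=\mathbb E\Phi(a\theta_lG-\sigma T)$. The classes $\Theta(s,\beta)$ are nested, so we may take $\beta=(1\pm\alpha)\beta^*$.

**Part 1.** Let $\kappa=\alpha/8$ and choose $n\lambda=\mu((1+3\kappa)t_*)$. By monotonicity, it suffices to consider $|\theta_l|\in\{0,\beta\}$. Lemma 3 gives, with high probability,
$$(1+\kappa)t_*\le T\le(1+5\kappa)t_*,\qquad G\ge(1-o(1))\sqrt{F(t_*)}.$$
Since $t_*\ge\eta_p$, each nonzero sign of a null coordinate has probability at most $\frac12-(1+\kappa/2)\sqrt{\log p/(2m)}$. For a signal,
$$\beta G-\sigma T\ge(1+7\kappa)(t_*+\eta_s)-(1+6\kappa)t_*\ge\eta_s+\kappa\eta_p .$$
The correct sign therefore has probability at least $\frac12+(\sqrt{\log s}+\frac\kappa2\sqrt{\log p})/\sqrt{2m}$.

By Hoeffding's inequality, all counts lie on the correct side of $m/2$, at distance at least $\frac\kappa4\sqrt{m\log p/2}$, except with probability
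$$2p\cdot p^{-(1+\kappa/4)^2}+s\exp\big\{-(\sqrt{\log s}+\tfrac\kappa4\sqrt{\log p})^2\big\}\to0 .$$

**Part 2.** Let $\kappa=\alpha/12$, $t_1=\max(t_0,\eta_p)$ and $t=\max(t_0,(1-2\kappa)\eta_p)$. By passing to subsequences, we may treat each case below separately.

*Small penalties: $\mu\le\mu(t)$.* Then $J(t)>0$, so $t=(1-2\kappa)\eta_p$. Take $\theta=0$. Lemma 3 gives $T\le(1-\kappa)\eta_p$ with high probability, and hence
$$\mathbb P(\hat\theta_1>0)\ge\tfrac12-(1-\kappa/2)\sqrt{\log p/(2m)}.$$
Flipping a null column preserves the law of the data and flips only that fitted coefficient. So $\mathbb P(\hat\theta_1>0,\hat\theta_2>0)\le1/4$. By Lemma 4 with $k=p$, the vote makes a false discovery with probability tending to one.

*Large penalties: $\mu>\mu(t)$.* Take $\theta_1=\dots=\theta_s=\beta$, with all other entries zero. With high probability, Lemma 3 gives $T':=T/(1-3\kappa)\ge t_1$ and $G^2\le(1+o(1))F(T')$. The definition (3) then yields $\beta G\le(1-\alpha/2)(T'+\eta_s)$. Therefore
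$$q:=\mathbb P(\hat\theta_1>0)\le\Phi\big((1-\alpha/2)\eta_s-\alpha t_1/8\big)+O(n^{-A}).\tag{11}$$
If $\eta_s\le\alpha t_1/16$, or if $q$ stays away from $1/2$, then $q\le\frac12-c\eta_p$. By Hoeffding's inequality, the vote then misses the first signal with probability tending to one.

It remains to treat the case $\eta_s>\alpha t_1/16$ and $q\to1/2$. Here $s\to\infty$ and $t_1\to0$. Lemma 1 gives $\beta^*\le2t_1/\sqrt{F(t_1)}\le C\sqrt{t_1/n}$, so $n\beta^2\to0$. Setting $\theta_1=\theta_2=0$ thus changes the law of one machine's data by $o(1)$ in total variation. The sign-flip argument gives $\mathbb P(\hat\theta_1>0,\hat\theta_2>0)\le\frac14+o(1)$. Since $q\to1/2$, the same bound holds for $\mathbb P(\hat\theta_1\le0,\hat\theta_2\le0)$.

By (11), Lemma 4 applies to $B_l=\mathbb I(\hat\theta_l\le0)$, $l\le s$, with $\alpha/2$ in place of $\kappa$. The vote therefore misses some signal with probability tending to one. ∎

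*Proof of Corollary 2.* In the first two rows, the choice $t=\eta_p$ shows that $t_*\le\sqrt n\,\beta^*\to0$. As $t\to0$,
$$F(t)=n-p+(1+o(1))\sqrt{8/\pi}\,pt.$$
Both rows follow, since $(t+\eta_s)/\sqrt t$ increases for $t\ge\eta_s$.

In the last two rows, $t_0$ stays away from zero, so $\beta^*\sim t_0/\sqrt{F(t_0)}$. By (8), $F(t_0)=nt_0\{\phi(t_0)/\Phi(-t_0)-t_0\}$. If $p/n\to\infty$, then $F(t_0)\sim n$ and $t_0^2\sim2\log(p/n)$.

Finally, $\beta^*=O(\eta_p/\sqrt n)$ forces $t_*\to0$ and $F(t_*)\ge cn$, and hence $\limsup p/n<1$. The converse follows from the first row. ∎

*Proof of Proposition 2.* Let $t=\max(t_0,1)=O(1)$ and $n\lambda=\mu(3t/2)$. By Lemma 3 with $\kappa=1/5$, we have $t\le T\le2t$ and $G\ge c\sqrt n$ with high probability whenever $\theta_l\to0$.

A null ballot has mean zero. For $\theta_l=\beta=C\sqrt{\log p/N}$, the mean ballot is
$$\mathbb E\{\Phi(\beta G-\sigma T)-\Phi(-\beta G-\sigma T)\}\ge c\beta\sqrt n-O(n^{-A})\ge5\sqrt{\log p/m}$$
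if $C$ is large. Monotonicity and symmetry extend this to all signals. By Hoeffding's inequality, all $p$ sums $N_l^+-N_l^-$ lie within $2\sqrt{m\log p}$ of their means with probability at least $1-2/p$. ∎
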